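# Capacitated Location Problems with Cost Curves That Cross Twice

Claude

*Autonomous unpublished manuscript*

*Order the candidate sites of a location problem, and regard each customer's unit service costs as a curve over them. Suppose that no two curves cross more than twice, however they are shifted vertically. We show that the capacitated location problem with splittable integral demands can then be solved exactly, in time polynomial in the number of sites and the total demand. Facility costs may be arbitrary functions of load, demand may go unserved at a penalty, and the number of facilities may be limited. The same holds when the customers are ordered and the curves belong to the sites. With three crossings the problem is strongly NP-hard. One crossing is the classical Monge case. Two crossings cover nested customer intervals, customer-weighted distances on a line, and planar networks in which either all sites or all customers lie on one face.*

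The standard dynamic program for capacitated location on a line needs an optimal solution that serves the customers in a known order. Many problems with ordered sites offer no such order on the customers:

- *Scheduling deliveries.* Each household has a preferred delivery time and its own cost per hour of deviation. Which trips of limited capacity should be made?
- *Transformer location.* Transformers stand along a straight power line, but the townships are scattered around it. Feeder costs are proportional to length. Which transformers should be built?
- *Port selection.* Candidate ports lie on the coast of an island. Towns lie anywhere on its planar road network. Which ports should be opened, and which towns should use each one?

The first two examples modify those of MIRCHANDANI, KOHLI and TAMIR (1996). These authors solve problems that have a "monotonicity" property, and they ask about nested customer intervals, for which it fails. We study the question behind theirs: how far can the costs depart from monotonicity before the capacitated problem becomes hard?

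Let $M=\{1,\dots,m\}$ be the sites and $N=\{1,\dots,n\}$ the customers, with $m,n\ge2$. Customer $j$ has positive integral demand $d_j$, and $D=\sum_j d_j$. Serving one unit of $j$ from site $i$ costs $c_{ij}$, a finite number of either sign. For $1\le q\le m$, Problem P is the following.

*Choose nonnegative integers $x_{ij}$, with $\sum_i x_{ij}\le d_j$ and at most $q$ sites in use, to minimize*
$$\sum_{i,j}c_{ij}x_{ij}+\sum_i F_i\Big(\sum_j x_{ij}\Big)+\sum_j H_j\Big(\sum_i x_{ij}\Big).$$

The functions $F_i$ and $H_j$ are arbitrary tables and may take the value $+\infty$. Thus $F_i$ can express a setup cost, a capacity, a minimum load or economies of scale, while $H_j$ can express returns, penalties or compulsory service.

Call $c$ ***$r$-crossing*** if, for all customers $j,k$ and every real $\theta$, the sequence
$$c_{ij}-c_{ik}-\theta,\qquad i=1,\dots,m,$$
changes sign at most $r$ times, zeros being ignored. The one-crossing matrices are those that become Monge when the customers are suitably sorted.

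Our main result is that Problem P is solvable in time polynomial in $m$ and $D$ if $c$ or its transpose is two-crossing (Theorems 8 and 9). It is strongly NP-hard for three-crossing matrices (Theorem 12). Unless P = NP, the dependence on $D$ cannot be made polynomial in $\log D$, since fixed charges and capacities already encode the knapsack problem.

## 1. LITERATURE REVIEW

PAUL and WILLIAMSON (2020) solve capacitated location with Monge costs for polynomially bounded demands. They also give a fully polynomial approximation scheme for arbitrary demands.

Several classes beyond Monge costs have been solved by separate methods. EVEN et al. (2008) solve the capacitated cover problem with arbitrary intervals and unit demands. This answers the question of Mirchandani, Kohli and Tamir for setup costs. They also treat a multi-item lot-sizing model with restricted holding costs. RAWITZ and SHAHAR (2012) extend the cover result to circular arcs. BETZLER, SLINKO and UHLMANN (2013) adapt it to balanced loads and a prescribed number of facilities. With unit demands, dynamic programming also handles distances in trees (ADAMCZYK et al., 2018) and in networks of bounded treewidth (COHEN-ADDAD et al., 2023).

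Finite Monge costs, intervals, circular arcs and tree distances are all two-crossing. So are the costs in our three examples, for which we know of no earlier exact polynomial algorithm with capacities, even for unit demands. The networks in the third example can have unbounded treewidth.

We draw on several earlier ideas. Counting sign changes in cost differences underlies the "connected" matrices of Beresnev, Gimadi and Ageev for *uncapacitated* location (see AGEEV and BERESNEV, 1990). As we recall it, that literature also finds a threshold between two and three changes. MARX and PILIPCZUK (2015) solve planar covering problems by guessing separators in the Voronoi diagram of an optimal solution. Our recursion is in that spirit, although it has only a matrix to work with.

Lemma 5 is essentially known from work on *ABAB*-free hypergraphs (ACKERMAN, KESZEGH and PÁLVÖLGYI, 2019; RAMAN and SINGH, 2023), and we include a short proof. The central new step is Lemma 6, which describes the customers on one side of a separator by three integers. Our hardness proof uses the encoding of set cover by capacitated bipartite vertex cover due to CHUZHOY and NAOR (2006).

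## 2. TWO-CROSSING COSTS

Place the sites clockwise on a circle and read site subscripts modulo $m$. Write $(s,t)$ for the sites strictly between $s$ and $t$, going clockwise from $s$. A square bracket includes the endpoint.

A function $g$ on $M$ *alternates* if there are four sites in cyclic order such that its values at the first and third both exceed its values at the second and fourth. Thus $c$ is two-crossing exactly when no difference $c_{\cdot j}-c_{\cdot k}$ alternates. Adding a constant for each site or each customer preserves this property. Unit production costs and returns may therefore be included in $c$.

The site order need not be given. A function does not alternate exactly when each set $\{i:g(i)>\theta\}$ is an arc of the circle. The differences yield $O(mn^2)$ such sets. The circular-ones test of BOOTH and LUEKER (1976) finds, in polynomial time, an order that makes all of them arcs whenever one exists.

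**LEMMA 1.** *A function $g$ does not alternate if and only if its increments $g(i+1)-g(i)$ change sign at most twice around the circle.*

*Proof.* An alternation gives increments of alternating signs on four successive arcs. Conversely, four sign changes give two maximal constant runs that are local maxima. Take one site from each run, together with the two sites bordering the lower run (either run, if they tie). These four sites form an alternation. ∎

**PROPOSITION 2.** *The following matrices are two-crossing. In (i)–(iii) the sites are points $u_1<\dots<u_m$ of a line.*

*(i) $c_{ij}=\omega|u_i-z_j|+K\operatorname{dist}(u_i,I_j)$, where $\omega,K\ge0$ and $I_j$ is any interval with midpoint $z_j$.*

*(ii) $c_{ij}=e_j(z_j-u_i)^++l_j(u_i-z_j)^+$, where $e_j,l_j\ge0$ and $(e_j-e_k)(l_j-l_k)\ge0$ for all $j,k$. This includes weighted distances $\omega_j|u_i-z_j|$.*

*(iii) Euclidean distances to customers located anywhere in space.*

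*(iv) Finite customer-to-site distances in a directed or undirected planar network with nonnegative lengths, when the sites lie in order on one face.*

*(v) $c_{ij}=K\operatorname{dist}(i,A_j)$, where $K\geq 0$, $A_j$ is a nonempty arc of sites, and distance is the number of steps around the circle.*

*If $z_j$ in (i) is an arbitrary point of $I_j$, the matrix is three-crossing.*

A large $K$ in (i) or (v) confines each customer to its neighborhood.

*Proof.* For (i)–(iii), regard the costs as functions of a point $u$ of the line. If the slope of a difference changes sign at most $r-1$ times, the difference crosses each level at most $r$ times.

(i) Let $\ell_j(u)\in\{0,1,2,3\}$ count how many of $z_j$ and the two endpoints of $I_j$ lie left of $u$. Away from breakpoints, the slope of curve $j$ is a nondecreasing function of $\ell_j(u)$, and this function is the same for all $j$. Suppose the slope of curve $j$ minus curve $k$ has signs $+,-,+$ at $u<u'<u''$. Then
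$$\ell_k(u)<\ell_j(u)\le\ell_j(u')<\ell_k(u')\le\ell_k(u'')<\ell_j(u'').$$
These values must be $0,1,1,2,2,3$. No fourth alternating sign is possible, which proves the last assertion. Moreover, each endpoint of $I_j$ lies left of the corresponding endpoint of $I_k$, while $z_k<z_j$. This cannot happen for midpoints.

(ii) For $z_j\le z_k$, the successive slopes of the difference are $e_k-e_j$, $l_j+e_k$ and $l_j-l_k$. The middle one is nonnegative, and the other two are not both negative.

(iii) Let customer $j$ have projection $z_j$ and distance $y_j>0$ from the line. Its slope is a fixed increasing function of $(u-z_j)/y_j$, and two such affine functions cross at most once. The case $y_j=0$ follows by taking limits, since an alternation survives small perturbations.

(iv) Suppose $a,b,a',b'$ are in cyclic order and $g=c_{\cdot j}-c_{\cdot k}$ is smaller at $a,a'$ than at $b,b'$. The shortest paths from $j$ to $a$ and $a'$ form a connected set, as do those from $k$ to $b$ and $b'$. By planarity the two sets share a node, say on the paths to $a$ and $b$. Exchanging the tails of these paths gives $c_{bj}+c_{ak}\le c_{aj}+c_{bk}$. Hence $g(b)\le g(a)$, a contradiction.

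(v) Create a node for every arc of sites. Put arcs of equal size on concentric rings, with single sites outermost and the full circle at the center. Direct links of length zero from each arc to its subarcs with one site fewer. Join neighboring single sites in both directions by links of length $K$. This planar network realizes $c$, so (iv) applies. ∎

We next remove ties. Call a two-crossing matrix *strict* if the difference of any two customers' curves takes $m$ distinct values. For each ordered pair of distinct sites $s,t$, a strict matrix orders the customers by $c_{sj}-c_{tj}$. All sufficiently close matrices are strict and give the same orders.

**LEMMA 3.** *If $c$ is two-crossing, then for all sufficiently small $\delta>0$ the matrix*
$$c^\delta_{ij}=\sum_{r=0}^{m-1}\delta^r c_{i+r,j}+\delta^m\,i\,j$$
*is strict. Its customer orders do not depend on $\delta$ and can be found in $O(m^3n\log n)$ time.*

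*Proof.* Fix $j\ne k$, and let $g$ and $g^\delta$ be the corresponding differences in $c$ and $c^\delta$. If $g$ is constant, then $g^\delta$ is monotone on $1,\dots,m$. Otherwise the increment of $g^\delta$ at $i$ has the sign of the first nonzero increment of $g$ at or after $i$. This creates no new sign change, so Lemma 1 applies.

For $s\ne t$, the polynomial $g^\delta(s)-g^\delta(t)$ in $\delta$ has the nonzero coefficient $(s-t)(j-k)$. Hence $c^\delta$ is strict. Its orders are the lexicographic orders of the coefficient vectors of $c^\delta_{sj}-c^\delta_{tj}$. ∎

The algorithm uses the perturbation only through these orders.

## 3. OPTIMAL PLANS WITH UNIT DEMANDS

In this section $c$ is two-crossing and all demands are one. A *plan* is a map $\sigma:N\to M\cup\{0\}$, where $0$ means unserved.

Call a plan *priced* if there are a strict matrix $\tilde c$ with the orders of Lemma 3, a set $O$ of at least two sites, and prices $\pi_i$ for $i\in O$, with two properties:

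- For each customer $j$, the numbers $\tilde c_{ij}+\pi_i$, $i\in O$, are distinct.
- Each served customer uses the site of $O$ with the smallest such number.

**LEMMA 4.** *Suppose that feasibility, and all costs other than the $c_{ij}$, depend only on the site loads and the set of served customers. If a feasible plan exists, some optimal plan is priced. Its set $O$ consists of the used sites, enlarged to two sites if necessary.*

*Proof.* Take $\delta$ small and choose $\tilde c$ close to $c^\delta$, so that feasible plans have distinct costs and the best one, $\sigma$, is also optimal for $c$.

Form a directed graph on $O$. For each served customer $j$, with $\sigma(j)=s$, and each $t\in O\setminus\{s\}$, include an edge from $s$ to $t$ of length $\tilde c_{tj}-\tilde c_{sj}$. Moving customers around a simple cycle preserves the loads and the served set. Every cycle therefore has positive length.

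Shorten all edges slightly and take shortest-path potentials. This gives prices with $\pi_s-\pi_t<\tilde c_{tj}-\tilde c_{sj}$ on every edge. A small change in the prices removes any remaining ties. ∎

Fix a priced plan. Every customer, served or not, ranks $O$ by increasing $\tilde c_{ij}+\pi_i$. Let $\tau(j)$ be the *favorite* site of $j$, so that $\sigma(j)\in\{0,\tau(j)\}$. A *top set* is an initial segment of some customer's ranking.

**NONCROSSING PROPERTY.** *There are no top sets $A,B$ and sites $a,b,a',b'$ in cyclic order with $a,a'\in A\setminus B$ and $b,b'\in B\setminus A$.*

To see this, write $A=\{i\in O:\tilde c_{ij}+\pi_i\le\theta\}$ and $B=\{i\in O:\tilde c_{ik}+\pi_i\le\theta'\}$. The difference $\tilde c_{ij}-\tilde c_{ik}$ is below $\theta-\theta'$ on $A\setminus B$ and above it on $B\setminus A$. It would therefore alternate.

Regard a subset $Q\subseteq O$ as a convex polygon. A pair $\{s,t\}\subseteq Q$ is *free in $Q$* if every top set meeting both $Q\cap(s,t)$ and $Q\cap(t,s)$ contains $s$ or $t$. The sides of the polygon are trivially free.

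**LEMMA 5.** *Every $Q\subseteq O$ with $|Q|\ge3$ has a triangulation all of whose edges are free in $Q$.*

*Proof.* We use induction, the case $|Q|=3$ being trivial. Let $|Q|\ge4$. We first find one free diagonal.

Delete any $z\in Q$ and triangulate $Q\setminus\{z\}$ by induction. Choose a vertex $e$ that lies in only one triangle and is not a neighbor of $z$ in $Q$. This is clearly possible if three vertices remain. Otherwise the triangulation has two nonadjacent vertices that each lie in only one triangle. They cannot both be neighbors of $z$, since those are adjacent in $Q\setminus\{z\}$.

Let $e^-$ and $e^+$ be the neighbors of $e$. The diagonal $\{e^-,e^+\}$ of $Q$ is free in $Q\setminus\{z\}$. If it is not free in $Q$, some top set meets $Q$ in exactly $\{e,z\}$. In that case the diagonal $\{e,z\}$ is free in $Q$ by the noncrossing property.

Now let a free diagonal $\{y,y'\}$ divide $Q$ into polygons $Q_1$ and $Q_2$, and triangulate both by induction. It remains to show that a pair $\{s,t\}$ free in $Q_1$ is free in $Q$; the case of $Q_2$ is symmetric.

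One of the two open arcs between $s$ and $t$ contains $Q_2\setminus Q_1$. Call it the outer arc. Each of $y,y'$ lies in this arc or in $\{s,t\}$. Let a top set $B$ avoid $s,t$ and meet $Q$ in the other arc, hence in $Q_1\setminus Q_2$. By freeness in $Q_1$, the set $B$ contains no site of $Q_1$ in the outer arc. It therefore avoids $y$ and $y'$. Since $\{y,y'\}$ is free, $B$ also misses $Q_2\setminus Q_1$. ∎

From now on, "free" means free in $O$. Applying the definition to the top set that ends at a given site yields the following fact.

> (∗) If $\{s,t\}$ is free and $\tau(j)\in(s,t)$, then $j$ prefers the better of $s$ and $t$ to every site of $O\cap(t,s)$.

A free pair separates the sites. We also need to separate the customers, using a small family of sets that is known before the plan is.

Let $\rho_s(j)\in\{1,\dots,n\}$ be the rank of $j$ in increasing order of $c^\delta_{s+1,j}-c^\delta_{sj}$. Let $P_{st}(p)$ consist of the $p$ customers with the smallest $c^\delta_{sj}-c^\delta_{tj}$. For $p,\alpha,\beta\in\{0,\dots,n\}$, define the *$(s,t)$-block*
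$$X_{st}(p,\alpha,\beta)=\{j\in P_{st}(p):\rho_s(j)\le\alpha\}\ \cup\ \{j\notin P_{st}(p):\rho_t(j)>\beta\}.$$
Each ordered pair of sites has $O(n^3)$ blocks, including $\emptyset$ and $N$. They depend only on $c$.

In our priced plan, the customers who prefer $s$ to $t$ form a set $P_{st}(p)$. For this $p$, write $Y_{st}(\alpha,\beta)=X_{st}(p,\alpha,\beta)$. Directly from the definition,
$$Y_{st}(\alpha,\beta)=N\setminus Y_{ts}(\beta,\alpha).\tag{1}$$
Finally, with $\max\emptyset=0$, put
$$\lambda(s,t)=\max\{\rho_s(j):\ \tau(j)\in(s,t)\text{ and } j\text{ prefers }s\text{ to }t\}.$$

**LEMMA 6.** *Let $s,w,t\in O$ be in clockwise order, with all three pairs free. Put $\alpha=\lambda(s,t)$, $\gamma=\lambda(w,s)$ and $\beta=\lambda(t,w)$. The following statements hold, as do their cyclic rotations.*

*(a) $\lambda(s,w)\le\alpha$.*

*(b) If $\tau(k)\in(w,s)$ and $k$ prefers $s$ to $w$, then $\rho_s(k)>\alpha$.*

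*(c) $Y_{sw}(\alpha,\gamma)$ contains every customer with favorite in $(s,w)$ and none with favorite in $(w,s)$.*

*(d) $Y_{sw}(\alpha,\gamma)$, $Y_{wt}(\gamma,\beta)$ and $Y_{ts}(\beta,\alpha)$ partition $N$.*

*Proof.* (a) A customer counted in $\lambda(s,w)$ prefers $s$ to $t$ by (∗). It is therefore counted in $\lambda(s,t)$.

(b) Let $j$ be any customer counted in $\lambda(s,t)$. We must show that $\rho_s(j)<\rho_s(k)$.

By (∗), $j$ prefers $s$ to every site of $O\cap[t,s)$. Also, $j$ prefers some $y\in O\cap(s,w]$ to $s$. If $\tau(j)\in(s,w]$, take $y=\tau(j)$. Otherwise $\tau(j)\in(w,t)$, and (∗) shows that $j$ prefers $w$ or $t$ to $s$. It cannot be $t$, so take $y=w$.

Likewise, $k$ prefers $s$ to every site of $O\cap(s,w]$, and prefers some $y'\in O\cap[t,s)$ to $s$. Here $y'=\tau(k)$ if $\tau(k)\in[t,s)$, and $y'=t$ otherwise.

Thus $j$ ranks these three sites in the order $y,s,y'$, and $k$ ranks them in the reverse order. The prices cancel in $g=\tilde c_{\cdot j}-\tilde c_{\cdot k}$, so
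$$g(y)<g(s)<g(y').$$
If $g(s+1)>g(s)$, then $s+1\ne y$, and $g$ alternates on $y',s,s+1,y$. Hence $g(s+1)<g(s)$, which says that $\rho_s(j)<\rho_s(k)$.

(c) First let $\tau(j)\in(s,w)$. If $j$ prefers $s$ to $w$, then $\rho_s(j)\le\alpha$ by (a). Otherwise $j$ prefers $w$ to $t$ by (∗), and (b) for the rotation $w,t,s$ gives $\rho_w(j)>\gamma$. In both cases $j$ is in the block.

Now let $\tau(j)\in(w,s)$. If $j$ prefers $s$ to $w$, then $\rho_s(j)>\alpha$ by (b). Otherwise $\rho_w(j)\le\gamma$ by the definition of $\gamma$. In both cases $j$ is outside the block.

(d) By (c), a customer whose favorite is not one of $s,w,t$ lies in exactly one block. A customer with favorite $s$ is outside $Y_{wt}(\gamma,\beta)$, again by (c). It lies in $Y_{sw}(\alpha,\gamma)$ exactly when $\rho_s(j)\le\alpha$, and in $Y_{ts}(\beta,\alpha)$ exactly when $\rho_s(j)>\alpha$. The favorites $w$ and $t$ are symmetric. ∎

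For $s<t$ and an $(s,t)$-block $X$, a *partial plan of type $(s,t,X)$* is a map from $X$ to $\{0\}\cup[s,t]$. We build partial plans by three rules.

- *Start.* Take the empty plan of type $(s,t,\emptyset)$.
- *Add.* If $j\notin X$ and $X\cup\{j\}$ is also an $(s,t)$-block, extend a plan of type $(s,t,X)$ by assigning $j$ to $s$, $t$ or $0$.
- *Join.* Let $s<w<t$. Suppose $X'=X_{sw}(p',\alpha,\gamma)$ and $X''=X_{wt}(p'',\gamma,\beta)$ are disjoint and their union $X$ is an $(s,t)$-block. Unite plans of types $(s,w,X')$ and $(w,t,X'')$ into one of type $(s,t,X)$. We call $w$ a *junction*.

The next theorem takes the place of the monotonicity property.

**THEOREM 7.** *For two-crossing $c$ and unit demands, every priced plan can be built by these rules. It has type $(\min O,\max O,N)$, and its junctions are the other sites of $O$.*

*Proof.* Triangulate $O$ by Lemma 5; if $|O|=2$, use its single edge. We prove the following claim by induction on $t-s$.

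*Let $s<t$ be the ends of an edge, and let $\alpha'\ge\lambda(s,t)$. If $X=Y_{st}(\alpha',\lambda(t,s))$ has no customer with favorite in $(t,s)$, then the restriction of $\sigma$ to $X$ can be built with junction set $O\cap(s,t)$.*

If $O\cap(s,t)$ is empty, start from $Y_{st}(0,n)=\emptyset$.

Otherwise the triangulation has a triangle $s<w<t$. Define $\alpha,\gamma,\beta$ as in Lemma 6. Part (a) and its rotations give
$$\alpha\ge\lambda(s,w),\qquad \gamma\ge\lambda(w,t),\qquad\beta\ge\lambda(t,s).$$
By the first two inequalities and part (c), the induction hypothesis applies to $Y_{sw}(\alpha,\gamma)$ and $Y_{wt}(\gamma,\beta)$. By part (d) and (1), joining them builds $\sigma$ on $Y_{st}(\alpha,\beta)$.

In either case we have built $\sigma$ on a block $Y_{st}$ that contains every customer with favorite in $(s,t)$. Its first parameter is at most $\alpha'$, and its second is at least $\lambda(t,s)$. Raise the first and lower the second, one unit at a time, until the block is $X$. Each step adds at most one customer. That customer's favorite is in neither $(s,t)$ nor $(t,s)$, so $\sigma$ assigns it to $s$, $t$ or $0$. The Add rule therefore applies, and the claim follows.

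Finally take $s=\min O$, $t=\max O$ and $\alpha'=n$. The arc $(t,s)$ contains no site of $O$, so $\lambda(t,s)=0$ and $X=N$. ∎

## 4. MINIMIZING COST WITH $q$ CAPACITATED FACILITIES

We begin with unit demands. Replace infinite table entries by a sufficiently large number. After subtracting constants, we may assume that $F_i(0)=0$ and $H_j(1)=0$. Write $h_j=H_j(0)$.

Let $v(s,t,X,a,b,r)$ be the least cost of a partial plan of type $(s,t,X)$ that is built with $r$ junctions and has loads $a$ at $s$ and $b$ at $t$. This cost includes the service costs and penalties of $X$ and the load costs of the junctions. It excludes $F_s$ and $F_t$. Impossible states have value $+\infty$.

**DP**

*Initialization:* For all $s<t$, set $v(s,t,\emptyset,0,0,0)=0$.

*Recursion:* Process the other states by increasing $t-s$, and then by increasing $|X|$. Set $v(s,t,X,a,b,r)$ to the least of the following quantities.

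For each $j\in X$ such that $X^-=X\setminus\{j\}$ is an $(s,t)$-block:
$$h_j+v(s,t,X^-,a,b,r),$$
$$c_{sj}+v(s,t,X^-,a-1,b,r),$$
$$c_{tj}+v(s,t,X^-,a,b-1,r).$$

For each $w,X',X''$ that give $X$ under the Join rule, all $r'+r''=r-1$, and all $b'+a''\le n$:
$$v(s,w,X',a,b',r')+F_w(b'+a'')+v(w,t,X'',a'',b,r'').$$

*Termination:* Minimize
$$F_s(a)+F_t(b)+v(s,t,N,a,b,r)$$
over the states in which $r$, plus the number of positive values among $a$ and $b$, is at most $q$.

The recursion lists the possible last steps in building a partial plan, so it computes $v$. A built plan uses only its two end sites and its junctions. Each junction occurs once and receives no customers after its Join step. Every finite value considered at termination is therefore the true cost of a plan with at most $q$ facilities. By Lemma 4 and Theorem 7, the minimum is at most the cost of an optimal plan. Backtracking recovers such a plan.

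For the running time, store the blocks of each pair by their incidence vectors, so that a set can be looked up in $O(n)$ time. There are $O(qm^2n^5)$ states, each with $O(n)$ Add transitions. There are $O(m^3n^5)$ choices of $(s,w,t,p',p'',\alpha,\gamma,\beta)$ for a Join. Tabulate
$$\min_{b'}\{v(s,w,X',a,b',r')+F_w(b'+a'')\}$$
in total time $O(qm^2n^6)$. Each choice then needs $O(q^2n^3)$ operations, to run through $a,a'',b,r',r''$. This proves the following result.

**THEOREM 8.** *Problem P with unit demands and a two-crossing cost matrix can be solved in $O(q^2m^3n^8)$ arithmetic operations.*

Making unit copies of the customers handles general demands when the $H_j$ are linear. Arbitrary $H_j$ need one more observation, which also lets us exchange the roles of sites and customers.

**THEOREM 9.** *If $c$ or its transpose is two-crossing, Problem P can be solved in a number of arithmetic operations polynomial in $m$ and $D$.*

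*Proof.* First let $c$ be two-crossing. Replace customer $j$ by a *group* of $d_j$ consecutively numbered unit copies. The enlarged matrix is two-crossing. The terms $H_j$ depend only on the set of served copies, so Lemma 4 and Theorem 7 apply.

In Lemma 3, the coefficient vectors of the copies in a group differ only in the last entry, which is proportional to the copy's number. Each group is therefore consecutive in every customer order. A block is defined by thresholds in three of these orders. Hence it *cuts* at most three groups, meaning that it contains some but not all of their members.

Enlarge the state to record, for each group cut by $X$, how many of its members in $X$ are served. Omit the penalties $h_j$ from the recursion.

Each Add or Join step unites two disjoint parts, one of which is a single copy in the case of Add. Consider a group not already contained in a previously built part. Its served count in the union is the sum of its counts in the two parts, and both are known. If the union contains the whole group, charge $H_j$ at that count. If the union cuts the group, record the count. Every group is charged exactly once on the way to the final block. A step reads at most six counts, so the work increases by a factor of at most $(D+1)^6$.

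Now let the transpose of $c$ be two-crossing. Treat the customers as ordered sites, with load costs $H_j$ extended by $+\infty$ beyond $d_j$. Treat each original site $i$ as a customer with demand $D$ and cost function $F_i$. There are $mD$ unit copies. The limit $q$ now bounds the number of groups with a served member. This depends only on the served set, so Lemma 4 still applies. Run the algorithm just described, letting $r$ count the completed groups with a served member, and require $r\le q$ at termination. ∎

**COROLLARY 10.** *Problem P is solvable in time polynomial in $m$ and $D$ for each of the classes (i)–(v) of Proposition 2, and for each with the roles of sites and customers exchanged.*

In particular, the cover problem P1 and the profit problem P2′ of Mirchandani, Kohli and Tamir are polynomial for unit demands and arbitrarily nested intervals. All their production costs, returns and penalties may be retained. The exchanged classes include customers on a line with facility-specific service intervals. They also include customers on one face of a planar network with sites anywhere in it.

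For very large demands, Theorem 7 gives an approximation that slightly relaxes the capacities.

**THEOREM 11.** *Let $c\ge0$ be two-crossing. Consider a feasible instance with fixed charges $f_i\ge0$, capacities $C_i>0$, and penalties $h_j\in[0,\infty]$ per unserved unit. For $0<\varepsilon\le1$, one can find fractional shipments from at most $q$ sites, with cost at most $(1+\varepsilon)\mathrm{OPT}$ and loads at most $(1+\varepsilon)^2C_i$. The time is polynomial in $1/\varepsilon$ and the binary input length.*

*Proof.* Divide each demand into $R=\lceil m(1+1/\varepsilon)\rceil$ equal pieces, and treat the $\nu=nR$ pieces as customers. Consider the transportation linear program for these pieces on an optimal set of sites. Perturb its unit costs as in Lemma 4, so that it has a unique optimum which is also optimal for $c$.

This optimum is a vertex and has at most $\nu+m$ positive variables, including those for unserved amounts. Hence at most $m$ pieces are split. Leave these unserved and waive their penalties. Moving a small amount around any cycle of the other served pieces preserves feasibility, and so increases the perturbed cost. By the argument of Lemma 4 the resulting plan is priced. It can therefore be built by Theorem 7.

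Run DP with three changes:

- Multiply each piece's service cost or penalty by its size.
- Add a counter that allows up to $m$ pieces to be discarded without charge.
- Let a piece of size $\xi$ contribute $\lceil\nu\xi/(\varepsilon C_i)\rceil$ to the load of site $i$, and limit this rounded load to $\nu/\varepsilon+\nu$.

The plan above meets these limits. The algorithm thus returns a plan of cost at most OPT whose true loads are at most $(1+\varepsilon)C_i$. Scale up each customer's undiscarded pieces to account for its whole demand. The scaling factor is at most $R/(R-m)\le1+\varepsilon$. ∎

## 5. THREE CROSSINGS

By Proposition 2(i), the interval model remains tractable when each customer also pays for its distance from the midpoint of its interval. Moving customers away from the midpoints permits a third crossing, and this is enough for hardness.

**THEOREM 12.** *Suppose that demands are one, service is compulsory, and each site has a capacity and a fixed cost of $0$ or $1$.*

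*(a) For nonnegative three-crossing matrices, Problem P is strongly NP-hard. Unless P = NP, it has no polynomial-time constant-factor approximation.*

*(b) The problem on a line is strongly NP-hard when customer $j$ must be served within an interval $I_j$ containing its location $z_j$, at cost $p_i+|u_i-z_j|$, where $p_i\ge0$ is a unit production cost.*

*Proof.* Take a set cover instance with nonempty sets numbered $1,\dots,S$ that cover elements numbered $1,\dots,E$. Put $L=S+E$.

- For set $a$, place a site at $-S(L+2a)$. Its fixed cost is $1$ and its capacity is the size of the set.
- For element $b$, place a site at $S(L+2b)$. Its fixed cost is $0$ and its capacity is one less than the number of sets containing $b$.
- For each pair $j=(a,b)$ with element $b$ in set $a$, create a customer at $z_j=S(a-b)$. Its interval $I_j$ runs from the site of $a$ to the site of $b$.

All customers lie between the two groups of sites. Let $q=m$, $U=2\max_i|u_i|$, $p_i=U-2|u_i|$ and $\mu_j=U-S(L+a+b)$. Define
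$$c_{ij}=|u_i-z_j|+2\operatorname{dist}(u_i,I_j)+p_i-\mu_j.$$
This matrix is three-crossing by Proposition 2.

The expression $|u_i-z_j|+p_i-\mu_j$ equals $S(L+2a)-|u_i|$ when $u_i<0$, and $S(L+2b)-|u_i|$ when $u_i>0$. Hence $c_{ij}$ is the distance from $u_i$ to the endpoint of $I_j$ on the same side of the origin. It is zero at the two endpoints and at least $2S$ at every other site.

Suppose all customers use endpoints. The capacity at each element site forces at least one of that element's customers to a set site. The opened sets thus form a cover. Conversely, given a cover, send one customer of each element to a set of the cover containing it, and send the rest to the element site. This costs at most the size of the cover.

Every other plan costs at least $2S$, which exceeds the size of the cover consisting of all sets. So the optimum equals the minimum cover size, and every plan yields a cover of no greater cost. All numbers are polynomially bounded. Part (a) follows because set cover is NP-hard to approximate within any constant (see DINUR and STEURER, 2014).

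Within $I_j$ we have $p_i+|u_i-z_j|=c_{ij}+\mu_j$. The optimum in (b) is therefore $\sum_j\mu_j$ plus the minimum cover size. ∎

Exchanging sites and customers in this instance, as in the proof of Theorem 9, shows that Problem P is also strongly NP-hard when the transpose of $c$ is three-crossing.

## 6. CONCLUSIONS

For polynomially bounded total demand, capacitated location is polynomial when the cost curves cross at most twice, and NP-hard when three crossings are allowed. With one crossing, an optimal plan can be built from initial segments of a single customer order. With two, it can be built from sets defined by three thresholds, along a triangulation of the open sites. This one structure covers several interval and network models, with arbitrary load costs.

Two questions remain. First, our time bounds have high degree, and we make no claim to improve the running times of the earlier special-purpose algorithms. Second, Theorem 11 relaxes the capacities. We do not know whether the fixed-charge problem with nonnegative two-crossing costs has a fully polynomial approximation scheme that respects them exactly, as the Monge case does.
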